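# Designing the Game on a Limited Budget: A Complexity Threshold at the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Stackelberg Security Games in which the defender chooses her coverage and also alters the attacker's payoffs within a budget in unweighted $L^p$-norm form. Earlier work treats $p=0,1,\infty$. We consider every fixed rational $p\in(1,\infty)$, and call the budget limited if it is at most a fixed multiple of the smallest absolute payoff of the attacker. We show that (i) for $p\le 2$ and a limited budget, the problem can be solved to error $\eta$ in both utility and budget, in time polynomial in the input size and $\log(1/\eta)$; (ii) for $p>2$, with defender payoffs in $[-1,0]$, achieving any constant additive error below 1 within the budget is NP-hard, even with one resource and an arbitrarily small fixed multiple; (iii) for $p\le2$ and an unlimited budget, the task in (i) is NP-hard. Both hardness results use numbers of polynomial bit length.

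## 1 Introduction

In a security game, a defender spreads scarce resources over a set of targets, and an attacker picks the target that looks best to him [Kiekintveld et al., 2009]. Often the defender can also influence what the attacker stands to win or lose, for instance by setting fines or by moving valuable data between servers. Shi et al. [2018] model this by letting her move the attacker's rewards and penalties within an $L^p$ ball. They give polynomial-time algorithms for $p=\infty$ and, when only penalties change, for $p=0$. For $p=1$ they give an approximation scheme when costs are uniform and the budget is no larger than any of the attacker's payoffs in absolute value.

The exponents strictly between 1 and $\infty$ describe a defender for whom each further unit of change costs more than the last. They include quadratic cost. Which of these norms keep the design problem tractable? Since both ends of the range are well behaved under a limited budget, one might expect all of them to do so. We show that tractability ends exactly at the Euclidean norm, unless P = NP.

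Throughout, manipulation costs are uniform and $p\in(1,\infty)$ is a fixed rational. An instance is *$\beta$-limited* if its budget is at most $\beta$ times the smallest absolute payoff of the attacker. The special case of Shi et al. is $\beta=1$. Our results are as follows.

**The case $1<p\le2$**: For every fixed $\beta$, we solve $\beta$-limited instances to error $\eta$ in utility and budget, in time polynomial in the input size and $\log(1/\eta)$ (Theorem 2). All targets may be manipulated, but we show that two numbers determine the treatment of all except a constant number of them. The degree of the polynomial depends on $p$ and $\beta$, and we make no claim of practical speed.

**The case $2<p<\infty$**: For every fixed $\beta>0$, it is NP-hard to improve on the trivial additive guarantee by any constant while respecting the budget, even with one resource (Theorem 3). The high-precision task solved by Theorem 2 is NP-hard as well.

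**Unlimited and relaxed budgets**: For $1<p\le 2$, the high-precision task is NP-hard if the budget is not limited (Theorem 4). The hardness results depend on enforcing the budget precisely. If it may be exceeded by a factor $1+\nu$, time polynomial in the input size, $1/\nu$ and $\log(1/\eta)$ suffices for every $p$ (Proposition 1).

| High-precision design | $1<p\le2$ | $2<p<\infty$ | $p=\infty$ [Shi et al., 2018] |
|---|---|---|---|
| $\beta$-limited, any fixed $\beta>0$ | polynomial | NP-hard | polynomial |
| unlimited budget | NP-hard | NP-hard | polynomial |

## 2 Preliminaries and Related Work

There are $n$ targets and $r$ resources. A coverage is a vector $c\in[0,1]^n$ with $\sum_jc_j\le r$. An attack on target $j$ pays the attacker $R_j\ge0$ if $j$ is uncovered and $P_j\le0$ if it is covered. It pays the defender $P^d_j\le0$ and $R^d_j\ge 0$, respectively. Let $D_j=R_j-P_j$. All data are rationals written in binary.

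A *strategy* is a triple $(c,\epsilon,\delta)$ in which $c$ is a coverage and the *sign constraints* $R_j+\epsilon_j\ge0\ge P_j+\delta_j$ hold. Its *cost* is $\sum_j(|\epsilon_j|^p+|\delta_j|^p)$, and its *norm* is the $p$-th root of its cost. The expected utilities at $j$ are
$$U^a_j=(1-c_j)(R_j+\epsilon_j)+c_j(P_j+\delta_j),\qquad U^d_j=c_jR^d_j+(1-c_j)P^d_j .$$
The attacker maximizes $U^a_j$, and ties favor the defender. Let $\mathrm{OPT}(B)$ be her best utility over strategies of norm at most $B$, where $B>0$. It is attained by compactness. The instance is $\beta$-limited if $B\le\beta\min_j\min\{R_j,|P_j|\}$.

Optimal strategies can be irrational, and $\mathrm{OPT}$ can jump as $B$ varies, so we allow a tolerance in the budget. An *$\eta$-solution* is a rational strategy of norm at most $B+\eta$ and utility at least $\mathrm{OPT}(B)-\eta$. The coverage constraints, the sign constraints and the attacker's best response are exact.

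Let $q=p/(p-1)$ and $h(c)=((1-c)^q+c^q)^{1/q}\in[\frac12,1]$. By Hölder's inequality, changing $U^a_j$ by $x$ at coverage $c$ costs at least $(|x|/h(c))^p$. Equality holds for
$$(\epsilon_j,\delta_j)=x\,\big((1-c)^{q-1},\,c^{q-1}\big)/h(c)^q. \tag{1}$$
Hence holding $U^a_j$ at or below a level $M$ costs at least
$$F_j(M,c)=\left(\frac{(R_j-M-D_jc)_+}{h(c)}\right)^p. \tag{2}$$
The change (1) attains this bound whenever it keeps the reward nonnegative. It does so if $F_j(M,c)\le R_j^p$. It also does so if $M=0$, since then $(1-c)|\epsilon_j|\le(R_j-D_jc)_+\le(1-c)R_j$, and $\epsilon_j=0$ at $c=1$.

The model is due to Shi et al. [2018], whose work is the closest to ours. Like them, we follow Conitzer and Sandholm [2006] in treating each attack target separately. In audit games [Blocki et al., 2013; 2015] only penalties are adjustable. That work obtains high-precision algorithms for one common punishment rate, and handles target-specific rates by discretization and cone programming. Clanin and Bhattacharya [2022] prove weak NP-hardness of payoff perturbation when the attacker has several resources, where the game with fixed payoffs is already hard. In our setting the game with fixed payoffs is easy.

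The exponent 2 has a geometric precedent. Polyak [2001] proved that regular $C^{1,1}$ maps send small Hilbert balls to convex sets. Banakh et al. [2012] and Uderzo [2013] extended this to a class of spaces that includes $L^p$ for $1<p\le2$, and Reißig [2007] gave a counterexample for $p>2$. Our proofs do not use these results, but Lemma 1 reflects the same phenomenon.

Our algorithm must optimize a sum of many algebraic functions. Vigneron [2010] gave approximation schemes for such sums that are polynomial in the inverse error. To reach $\log(1/\eta)$ we use an idea of Renegar [1987]: roots of a polynomial of fixed degree can be approximated with $O(\log\log(1/\eta))$ arithmetic operations. We prove the version we need. Encoding Subset Sum by non-convex terms that vanish at two points goes back to Sahni [1974].

## 3 Optimizing Payoff with Limited Budget in $L^p$-norm Form, $1<p\le2$

Fix $p\in(1,2]$ and a rational $\beta>0$, and consider a $\beta$-limited instance. After rescaling the attacker's payoffs and the budget, and shrinking $\eta$ accordingly, we may assume
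$$B=\frac{16\beta}{p-1},\qquad D_j\ge R_j\ge\frac{16}{p-1}\quad\text{for all }j .$$
The budget is now a constant, so only a constant number of targets can cost more than 1. We first show that the other targets behave convexly. Write $N(c)=R_j-M-D_jc$ and
$$I_j(M)=\{c\in[0,1]:\ N(c)\le h(c),\ \text{and either }N(c)\ge0\text{ or }c=0\}.$$
These are the coverages at which $F_j\le1$ and no coverage is wasted.

**Lemma 1.** *The set $I_j(M)$ is empty or a compact interval, and $F_j(M,\cdot)$ is strictly convex on it.*

*Proof.* We have $|h'|\le1$. Since $q\ge2$ and $c(1-c)\le h^2$,
$$0\le h''=(q-1)\left(\frac{c(1-c)}{h^2}\right)^{q-2}h^{-3}\le\frac8{p-1}. \tag{3}$$
Both $N$ and $N-h$ are strictly decreasing, which gives the first claim.

In the interior of $I_j(M)$, put $g=N/h\in(0,1]$. Differentiating $gh=N$ gives
$$g'=-\frac{D_j+gh'}h,\qquad g''=-\frac{2g'h'+gh''}h,\qquad (g^p)''=pg^{p-2}\big((p-1)g'^2+gg''\big). \tag{4}$$
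Thus $|g'|\ge D_j-1\ge8/(p-1)$, and
$$|gg''|\le4|g'|+\frac{16}{p-1}\le6|g'|\le\tfrac34(p-1)g'^2.$$
Hence $(g^p)''>0$. ∎

For $\lambda\in[0,1]$ and $I_j(M)\ne\emptyset$, let $c_j(M,\lambda)$ minimize $\lambda c+(1-\lambda)F_j(M,c)$ over $I_j(M)$. The minimizer is unique by Lemma 1. The *$(M,\lambda)$-rule* gives target $j$ this coverage and applies (1) with $x=-N(c_j(M,\lambda))_+$. It costs at most 1, so it respects the sign constraints, and it ensures $U^a_j\le M$.

**Theorem 1.** *In the setting of this section, there is an optimal strategy, with attack target $t$ and $M=U^a_t$, that has the following form. For some $\lambda\in[0,1]$ and some set $H\ni t$ with $|H|\le1+B^p$, every target outside $H$ follows the $(M,\lambda)$-rule.*

*Proof.* Take any optimal strategy. Let $H$ consist of $t$ and the targets of cost greater than 1. For $j\notin H$ we have $F_j(M,c_j)\le1$. If $N(c_j)<0$, lower $c_j$ until $N(c_j)=0$ or $c_j=0$. Now $c_j\in I_j(M)$.

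Associate with each vector in $\prod_{j\notin H}I_j(M)$ the two totals $\sum c_j$ and $\sum F_j(M,c_j)$. Among the vectors whose totals are both at most the current ones, choose one that minimizes their sum.

By Lemma 1, the pairs that are coordinatewise at least some attainable pair of totals form a convex, upward-closed set. The chosen pair lies on its boundary, so it has a supporting line with normal $(\lambda,1-\lambda)\ge0$. The chosen vector therefore minimizes $\sum_{j\notin H}(\lambda c_j+(1-\lambda)F_j(M,c_j))$, and its entries are $c_j(M,\lambda)$.

Applying the rule outside $H$ uses no more resources or budget than before, and $t$ remains a best response. ∎

The constant is generous. For $p=2$, (4) gives $h^2(g^2)''/2=(D_j+2gh')^2-2g^2$, which is positive for $g<D_j/(2+\sqrt2)$. If also $\beta=1$, then $B\le D_j/2$, and the cutoff $g\le1$ can be replaced by $g\le0.58B$. The set $H$ then has at most two targets besides $t$.

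### 3.1 Approximating the Rule by Rational Functions

Theorem 1 leaves a constant number of unknowns. However, the constraints contain sums of up to $n$ algebraic functions of $(M,\lambda)$, and such sums can have exponential degree. We therefore replace each summand by a piecewise rational function. Polynomials are always written densely.

**Lemma 2.** *Fix a semialgebraic map $f:A\to[0,1]^4$, defined over $\mathbb Q$, with $A\subseteq\mathbb R^2\times\mathbb R^2$. Given $w_1,\dots,w_k\in\mathbb Q^2$ and an integer $L\ge1$, one can compute the following in time polynomial in the input size and $L$:*

1. *a partition of $\{x:(x,w_j)\in A\text{ for all }j\}$ into pieces given by polynomial sign conditions;*
2. *for each piece and each $j$, a rational map that is defined on the piece and is within $2^{-L}$ of $f(\cdot,w_j)$ there, in every coordinate.*

*Proof sketch.* Each coordinate of $f$ is a root of a polynomial of fixed degree. We construct polynomially many starting points, rational in the coefficients, such that Newton's method converges quadratically from one of them. After $\log_2L$ steps, the iterates are still rational functions of size polynomial in $L$. Full proofs of this and the other sketched results are in Appendix A. ∎

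### 3.2 A Polynomial-Time Algorithm

We apply Lemma 2 with $x=(M,\lambda)$ and $w_j=(R_j,P_j)$. The map $f$ returns the values $(c_j,-\epsilon_j,-\delta_j,F_j)$ prescribed by the rule. It is semialgebraic because $p$ is rational. Put $\zeta=2^{-L}$, and let $\tilde c_j,\tilde F_j$ be the approximations on a piece $S$.

The subproblem $\mathcal P(t,H,S,v)$ asks for $(M,\lambda)\in S$ and $(c_j,\epsilon_j,\delta_j)_{j\in H}$, with $c_j\in[0,1]$ and the sign constraints, such that
$$U^d_t\ge v,\qquad U^a_t=M\ge U^a_j\quad(j\in H),$$
$$\sum_{j\in H}c_j+\sum_{j\notin H}\tilde c_j\le r+n\zeta,\qquad \sum_{j\in H}(|\epsilon_j|^p+|\delta_j|^p)+\sum_{j\notin H}\tilde F_j\le B^p+n\zeta .$$

**Algorithm 1.**

1. For every $t$ and every $H\ni t$ with $|H|\le1+B^p$, apply Lemma 2 to the targets outside $H$.
2. By binary search, find the largest multiple $v$ of $\eta/2$ for which some $\mathcal P(t,H,S,v)$ is feasible.
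3. Take a solution of that subproblem, and extend it outside $H$ by the $(M,\lambda)$-rule.
4. Round to rationals, and raise the reward of $t$ slightly so that $t$ is again a best response.

**Theorem 2.** *Fix rationals $p\in(1,2]$ and $\beta>0$. On $\beta$-limited instances, Algorithm 1 with a suitable $L$ returns an $\eta$-solution in time polynomial in the input size and $\log(1/\eta)$.*

*Proof sketch.* Each subproblem has polynomial size and a constant number of variables, so it can be decided in polynomial time. Theorem 1 gives $v\ge\mathrm{OPT}(B)-\eta/2$. The errors made in Step 4 decrease exponentially with $L$. ∎

## 4 Optimizing Payoff with Other Exponents and Budgets

### 4.1 Limited Budget with $2<p<\infty$

When $p>2$ we have $q<2$, and $h''$ in (3) is unbounded near $c=0$. Informally, a penalty has no effect on a target that is never covered, so the first bit of coverage also makes the penalty worth changing. For $p>2$ this produces increasing returns to coverage however small the manipulation is.

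**Theorem 3.** *Fix a rational $p>2$ and constants $\beta>0$ and $\gamma\in(0,1)$. Consider $\beta$-limited instances with $r=1$ and defender payoffs in $[-1,0]$, given together with a rational $\eta>0$. It is NP-hard to distinguish $\mathrm{OPT}(B)=0$ from $\mathrm{OPT}(B+\eta)\le-1+\gamma$.*

*Proof sketch.* We reduce from Subset Sum. For each small $s$ we build a target whose cost plus coverage, at coverage $sx$, is nearly a constant plus a positive multiple of
$$\chi(x)=(p-2)x+x^2-(p-1)x^q .$$
This function is nonnegative and vanishes only at 0 and 1, so the target should receive coverage $0$ or $s$. The defender can afford to steer the attacker to a harmless decoy only if these choices use up the available coverage exactly. She might try to avoid the choice by shifting the level $M$. One further target makes the gain from such a shift negligible. ∎

In these instances every strategy has additive error at most 1. Unless P = NP, no polynomial-time algorithm that respects the budget can guarantee a smaller constant. Together with Theorem 2, this gives the threshold.

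**Corollary 1.** *Assume P ≠ NP, and fix rationals $p\in(1,\infty)$ and $\beta>0$. On $\beta$-limited instances, $\eta$-solutions can be computed in time polynomial in the input size and $\log(1/\eta)$ if and only if $p\le2$.*

### 4.2 Unlimited Budget with $1<p\le2$

The limit on the budget in Theorem 2 cannot be dropped.

**Theorem 4.** *Fix a rational $p\in(1,2]$. With $B$ and $r$ unrestricted, and $\eta$ given in binary, computing an $\eta$-solution is NP-hard.*

*Proof sketch.* When a manipulation is comparable to $D_j$, the function $F_j$ can be concave near $c=0$. A supporting line then touches its graph at $0$ and at exactly one other point. That point can be placed anywhere in a fixed interval, which suffices for a reduction from Partition. ∎

### 4.3 Relaxed Budget

Both reductions use exponentially small gaps in the budget. This is unavoidable, as one sees by combining the atomic changes of Shi et al. [2018] with the standard dynamic program for knapsack.

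**Proposition 1.** *Fix a rational $p\in(1,\infty)$. For every instance and rationals $\nu,\eta\in(0,1)$, a strategy of norm at most $(1+\nu)B$ and utility at least $\mathrm{OPT}(B)-\eta$ can be found in time polynomial in the input size, $1/\nu$ and $\log(1/\eta)$.*

*Proof.* Fix the attack target $t$. It suffices to consider changes that raise the payoffs of $t$ and lower all others, since undoing any other change keeps $t$ a best response.

Let $\rho_0=\nu B/(4n)$. Allow changes of size $k\rho_0$ for integers $k\ge0$, truncated at the sign constraints. Charge $\lfloor k^p\rfloor$ for such a change, and permit a total charge of $(B/\rho_0+2n)^p$. By the triangle inequality, rounding up the changes of an optimal strategy is permitted, and every permitted manipulation has norm at most $B+4n\rho_0=(1+\nu)B$.

Given $c_t$, enumerate the changes at $t$, which determine $M$. Each choice of changes at another target either cannot hold it at or below $M$, or has a least sufficient coverage, which is rational. Dynamic programming over the total charge minimizes the total coverage. Feasibility is monotone in $c_t$, so binary search on $c_t$ completes the algorithm. ∎

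## A Full Proofs

We use the following standard facts [Basu et al., 2006; Bochnak et al., 1998].

- **(F1)** A first-order formula over the reals with rational coefficients is equivalent to a quantifier-free one with rational coefficients.
- **(F2)** Given rational polynomials in a fixed number of variables, one can list in polynomial time all sign vectors that they realize, with a real algebraic point for each. A rational function defined at such a point can be evaluated there to error $2^{-L}$ in time that is also polynomial in $L$.
- **(F3)** A semialgebraic function on an interval is, outside finitely many points, $C^1$ and locally either constant or strictly monotone.
- **(F4)** (Łojasiewicz inequality.) Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^\ell\le C|f|$ for some integer $\ell\ge1$ and constant $C$.

### A.1 Proof of Lemma 2

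**Lemma 3.** *Fix integers $d\ge0$ and $K\ge1$. In time polynomial in $L$, one can list rational functions of $a=(a_0,\dots,a_d)$ over $\mathbb Q(i)$ with the following property. For every nonzero complex polynomial $\phi(z)=\sum a_kz^k$ and every root $\xi$ with $|\xi|\le K$, some listed function is defined at $a$ and is within $2^{-L}$ of $\xi$.*

*Proof.* We use induction on $d$. For $d=0$ the empty list works. For $d\ge1$, apply the induction hypothesis to $\phi'$, with radius $K+1$ and error $2^{-L-1}$. Let $\Omega$ be the resulting list together with the Gaussian integers of modulus at most $K+1$.

Let $\rho$ be the smaller of 1 and the distance from $\xi$ to the zeros of $\phi'$. Then some $\omega\in\Omega$ satisfies $|\omega(a)-\xi|\le\rho+2^{-L-1}$. Indeed, if $\rho<1$ we approximate the nearest zero of $\phi'$, and if $\rho=1$ we take the nearest Gaussian integer. If $\rho\le2^{-L-1}$, then $\omega$ itself is accurate enough.

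Otherwise $2^{-l-1}<\rho\le2^{-l}$ for some $l\in\{0,\dots,L\}$, and $|\omega(a)-\xi|\le2^{1-l}$. So one of the starting points
$$\omega+2^{-l}\,\frac{u+iv}{16d},\qquad u,v\in\mathbb Z,\quad|u|,|v|\le32d,$$
is within $\rho/(8d)$ of $\xi$.

Suppose $e=|z-\xi|\le\rho/(8d)$. Every zero of $\phi'$ is at distance at least $\rho/2$ from $z$. Factoring $\phi'$ gives, for $y$ on the segment from $\xi$ to $z$,
$$\left|\frac{\phi'(y)}{\phi'(z)}-1\right|\le(1+2e/\rho)^{d-1}-1\le\frac{4de}\rho .$$
The Newton iterate $z^+=z-\phi(z)/\phi'(z)$ therefore satisfies
$$|z^+-\xi|=\left|\int_\xi^z\Big(1-\frac{\phi'(y)}{\phi'(z)}\Big)dy\right|\le\frac{4de^2}\rho .$$
The quantity $4de/\rho$ starts at most $\frac12$, and each step replaces it by at most its square. Thus $\lceil\log_2L\rceil$ steps give error at most $2^{-L}$, and no denominator vanishes along the way.

We list $\Omega$ together with the final iterates for all $\omega,l,u,v$. Each Newton step multiplies the degree and the coefficient length by at most a constant, and the number of variables is fixed. Hence the list is computed in time polynomial in $L$. ∎

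*Proof of Lemma 2.* Let $f_i$ be a coordinate of $f$, and fix a quantifier-free formula in $(x,w,y)$ for its graph. For each $(x,w)\in A$, the value $f_i(x,w)$ is a root of some polynomial of this formula that is not identically zero in $y$. Otherwise all signs would be constant for $y$ near that value, and $f_i$ would not be single-valued.

Apply Lemma 3 to each polynomial of the formula, substitute its coefficients at $w=w_j$, and take real parts. This gives polynomially many candidates, each a rational function of $x$ over $\mathbb Q$. Whenever $(x,w_j)\in A$, one of them is defined at $x$ and is within $2^{-L}$ of $f_i(x,w_j)$.

By (F1), the condition "$(x,w)\in A$ and $|y-f_i(x,w)|\le e$" has a fixed quantifier-free formula. Substitute $w_j$ for $w$, a candidate for $y$, and $2^{-L}$ for $e$. Require the candidate's denominator to be nonzero, and clear it by multiplying with an even power. The result is a quantifier-free formula in $x$ saying that the candidate is accurate.

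By (F2), list the sign vectors on $\mathbb R^2$ of all polynomials in all these formulas. Each sign vector determines which candidates are accurate. Keep those sign vectors that have an accurate candidate for every $(i,j)$, and select one such candidate for each. ∎

### A.2 Proof of Theorem 2

There are polynomially many triples $(t,H,S)$. A sum of at most $n$ rational functions of two variables, each of polynomial size, has polynomial size. Each $p$-th power in a subproblem can be expressed with one auxiliary variable. Thus a subproblem is a polynomial-size system in a constant number of variables, and (F2) decides it.

The strategy of Theorem 1 solves some subproblem for every $v\le\mathrm{OPT}(B)$. Hence Step 2 finds $v\ge\mathrm{OPT}(B)-\eta/2$.

Take a solution of the subproblem and apply the exact rule outside $H$. This defines a real triple $(c^*,\epsilon^*,\delta^*)$ that obeys the sign constraints, makes $t$ a best response, and has $U^d_t\ge v$. Its total coverage is at most $r+2n\zeta$, and its cost is at most $B^p+2n\zeta$. By (F2) and Lemma 2, we can compute each of its coordinates to within $2\zeta$.

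Take $L$ even with $2n\zeta\le1$. Choose rationals $c_j$ with
$$(c^*_j-6n\zeta)_+\le c_j\le(c^*_j-2n\zeta)_+ .$$
Either $c=0$ or some coordinate has dropped by at least $2n\zeta$, so $\sum c_j\le r$. Choose rational $\epsilon,\delta$ that obey the sign constraints and are within $2\zeta$ of $\epsilon^*,\delta^*$ in each coordinate. With $\Lambda=\max_jD_j+2B+4$, every $U^a_j$ has moved by at most $8n\Lambda\zeta$.

Now replace $c_t$ by $\min\{c_t,1-\sqrt\zeta\}$, which does not decrease $U^a_t$. Then increase $\epsilon_t$ by $16n\Lambda\sqrt\zeta$. This raises $U^a_t$ by at least $16n\Lambda\zeta$, so $t$ is a best response.

The resulting strategy has norm at most
$$B+(2n\zeta)^{1/p}+4n\zeta+16n\Lambda\sqrt\zeta$$
and utility at least $v-(6n\zeta+\sqrt\zeta)(R^d_t-P^d_t)$. It is an $\eta$-solution for some $L$ polynomial in the input size and $\log(1/\eta)$. ∎

### A.3 Proof of Theorem 3

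We may assume that $\beta\le1$ is rational. Fix an integer $m\ge2/\gamma$ and a rational $G>0$ with $26pG^p\le\beta$. Put $M_0=6G/\beta$ and $\alpha=1-q/2\in(0,\frac12)$.

A Subset Sum instance consists of positive integers $w_1,\dots,w_k\le W$, and asks whether some subset sums to $W$. Put $Y=2kW$ and $\sigma=Y^{-C}$, where $C$ is a sufficiently large integer constant. We write $\tilde O(x)$ for a quantity of absolute value at most $Y^{O(1)}x$, with an exponent independent of $C$. We write $x\asymp y$ if each is $\tilde O$ of the other. For fixed $e>0$, a quantity $\tilde O(\sigma^e)$ is as small as we like once $C$ is large.

**Construction.** For $1\le j\le k$, let
$$s_j=\sigma w_j,\qquad\kappa_j=\sqrt{\frac2{p(p-1)}}\;s_j^{-\alpha},\qquad a_j=\big(p(\kappa_j-1)+(p-2)s_j^{q-1}\big)^{-1/p}.$$
Then $\kappa_j\asymp\sigma^{-\alpha}$ and $a_j\asymp\sigma^{\alpha/p}$. Also put
$$a_0=G,\qquad a_t=\Big(\sum_{j=0}^ka_j^{p-1}\Big)^{1/(p-1)},\qquad b=\frac{1-\sigma W}m,\qquad \Phi=a_t^p+\sum_{j=0}^ka_j^p-\sigma W.$$
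There is one resource, all defender rewards are 0, and the targets are as follows.

| Target | $R$ | $P$ | $P^d$ |
|---|---|---|---|
| decoy $t$ | $M_0-a_t$ | $-M_0$ | $0$ |
| anchor $0$ | $M_0+a_0$ | $-M_0$ | $-1$ |
| item $j=1,\dots,k$ | $M_0+a_j$ | $R_j-\kappa_ja_j$ | $-1$ |
| each of $m$ sinks | $M_0+b\sigma^{-2}$ | $R-\sigma^{-2}$ | $-1$ |

For large $C$, the number $a_t$ is close to $G$ and $\Phi$ is close to $2G^p$. Moreover $\kappa_ja_j\asymp\sigma^{-\alpha/q}$ is large. So all attacker payoffs have the correct sign and absolute value at least $4G/\beta$. We round them to rationals at the end.

**The items and the anchor.** Let $0\le c\le2\sigma W$. For an item $j$ we have $\kappa_j\ge1$ and $\kappa_jc\le\frac12$. Also $F_j(M_0,c)=a_j^p(1-\kappa_jc)^ph(c)^{-p}$, where
$$h(c)^{-p}=\big((1-c)^q+c^q\big)^{1-p}=1+pc-(p-1)c^q+O(c^2),$$
$$(1-\kappa_jc)^p=1-p\kappa_jc+s_j^{q-2}c^2+O(\kappa_j^3c^3).$$
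Multiply these expansions, and use the definition of $a_j$ to add $c$. The error is $a_j^p\,O(\kappa_jc^2+\kappa_j^3c^3)=\tilde O(\sigma^2+\sigma^{3-2\alpha})$, so
$$F_j(M_0,c)+c=a_j^p+a_j^ps_j^q\,\chi(c/s_j)+\tilde O(\sigma^2),\qquad a_j^ps_j^q\asymp\sigma^{2-\alpha}. \tag{5}$$

By the weighted AM–GM inequality, $\chi\ge0$ on $[0,\infty)$, with zeros only at 0 and 1. Further, $\chi'(0)=p-2>0$, $\chi''(1)=2-q>0$, and $\chi(x)/x^2\to1$ as $x\to\infty$. Hence
$$\chi(x)=\Omega\big(\operatorname{dist}(x,\{0,1\})^2\big). \tag{6}$$

For the anchor, $D_0\le13G/\beta$. Using $h\le1$, convexity and the choice of $G$,
$$F_0(M_0,c)+c\ge G^p-pG^{p-1}D_0c+c\ge a_0^p+c/2. \tag{7}$$

For $0\le j\le k$, let $\pi_j(c)=-\partial_MF_j(M_0,c)=p(a_j-D_jc)^{p-1}h(c)^{-p}$. The difference $\pi_j(c)-\pi_j(0)$ is $O(a_j^{p-1}\kappa_jc)$ for an item and $O(c)$ for the anchor. Thus
$$\pi_j(c)=pa_j^{p-1}+\tilde O(\sigma^{1-\alpha/p}). \tag{8}$$

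Put $E=\sigma^{2-2\alpha/p}$. Because $p>2$, this exponent lies strictly between $2-\alpha$ and $2$.

**Yes-instances.** Give coverage $s_j$ to each item in a subset of sum $W$, coverage $b$ to each sink, and none elsewhere. The total is 1. Raise $R_t$ by $a_t$, and lower the anchor and the items to level $M_0$ using (1). These changes are smaller than $2G$, so the sign constraints hold. All targets now give the attacker $M_0$, so $t$ is a best response. By (5), the cost is $\Phi+\tilde O(\sigma^2)\le\Phi+E$.

**No-instances.** Consider a strategy of norm at most $2G$ under which $t$ is a best response. We show that it costs at least $\Phi+2E$.

Write $U^a_t=M_0+y$. Since $U^a_t\le R_t+\epsilon_t$, the cost at $t$ is at least $(a_t+y)_+^p$, and $y\le2G$. A sink with coverage $c$ gives the attacker at least $M_0+(b-c)\sigma^{-2}-2G$. So each sink has coverage at least $b-4G\sigma^2$, and
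$$\Delta:=\sigma W-\sum_{j=0}^kc_j\ge-4mG\sigma^2. \tag{9}$$
In particular $c_j\le2\sigma W$ for $0\le j\le k$.

Each $F_j$ is convex in $M$. With $\Pi=\sum_{j=0}^k\pi_j(c_j)$, the cost is therefore at least
$$(a_t+y)_+^p-y\Pi+\sum_{j=0}^kF_j(M_0,c_j).$$
The minimum of the first two terms over all real $y$ is
$$\psi(\Pi)=a_t\Pi-(p-1)(\Pi/p)^q.$$
At $\Pi_0=pa_t^{p-1}$ we have $\psi(\Pi_0)=a_t^p$ and $\psi'(\Pi_0)=0$. Since $a_t$ is close to the constant $G$, the derivative $\psi''$ is bounded near $\Pi_0$. By (8) and the definition of $a_t$, we have $\Pi-\Pi_0=\tilde O(\sigma^{1-\alpha/p})$. Hence $\psi(\Pi)=a_t^p+\tilde O(E)$. With (5) and (7), this gives
$$\text{cost}\ \ge\ \Phi+\Delta+\frac{c_0}2+\sum_{j=1}^ka_j^ps_j^q\,\chi(c_j/s_j)-\tilde O(E). \tag{10}$$

At least one of the following holds:

- $\Delta\ge\sigma/4$;
- $c_0\ge\sigma/4$;
- some item has $\operatorname{dist}(c_j,\{0,s_j\})\ge\sigma/(4k)$.

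Otherwise, by (9), rounding each item's coverage to the nearer of $0$ and $s_j$ would give a subset whose sum differs from $W$ by less than 1.

In each case, (5), (6), (9) and (10) show that the cost is at least $\Phi+Y^{-O(1)}\sigma^{2-\alpha}-\tilde O(E)$. For large $C$ this is at least $\Phi+2E$.

**Other attack targets.** Suppose that the norm is at most $2G$ and some $j\ne t$ is attacked. If $j$ is an item or the anchor, then $U^a_j\le M_0+3G$. Each sink must then have coverage at least $b-5G\sigma^2$, so $c_j\le2\sigma W\le2/m$. If $j$ is a sink, comparison with the least covered sink gives $c_j\le1/m+4G\sigma^2\le2/m$. In both cases $U^d_j\le-1+\gamma$.

**Rounding.** Let $B_1=(\Phi+E)^{1/p}$ and $B_2=(\Phi+2E)^{1/p}$. For large $C$ we have $B_1+5\sigma^2\le B_2\le2G$. Set $\eta=\sigma^2$. Replace the attacker's payoff vector by a rational vector within $L^p$ distance $\eta$, and choose a rational $B\in[B_1+\eta,B_1+2\eta]$. This takes polynomial time, and the resulting instance is $\beta$-limited.

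The norm needed to reach any given final payoff vector has changed by at most $\eta$. In a yes-instance, $t$ can therefore be made a best response with norm at most $B$, so $\mathrm{OPT}(B)=0$. In a no-instance, a strategy of norm at most $B+\eta$ corresponds to one of norm less than $B_2$ in the unrounded game. Its attack target is not $t$, so $\mathrm{OPT}(B+\eta)\le-1+\gamma$. ∎

### A.4 Proof of Theorem 4

**Lemma 4.** *Fix a rational $p\in(1,2]$. There are rationals $0<s_-<s_+<1$ and continuous semialgebraic functions $0<a(s)<D(s)$ on $[s_-,s_+]$, defined over $\mathbb Q$, such that for $c\in[0,1]$,*
$$\Gamma(s,c):=\left(\frac{(a(s)-D(s)c)_+}{h(c)}\right)^p+c-a(s)^p\ \ge\ 0,$$
*with equality exactly when $c\in\{0,s\}$.*

*Proof.* For $1<\kappa<3$, let $\phi(\kappa,c)=((1-\kappa c)_+/h(c))^p$. By (4),
$$\phi_{cc}(\kappa,0)=p\big((p-1)(\kappa-1)^2-2(\kappa-1)-h''(0)\big)<0 .$$
So the quotient $(1-\phi)/c$, extended continuously to $c=0$, is strictly increasing near 0. It equals $1/c$ for $c\ge1/\kappa$, and its derivative at $1/\kappa$ is negative. Hence its maximum $u(\kappa)$ over $[0,1]$ exceeds $\kappa$, and every maximizer lies in $(0,1/\kappa)$.

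By (F3), restrict $\kappa$ to an open interval on which $u$ is $C^1$. Let $s$ be a maximizer at $\kappa$. The function $u(\cdot)-(1-\phi(\cdot,s))/s$ is nonnegative and vanishes at $\kappa$, so its derivative vanishes there:
$$u'(\kappa)=\frac{p\,\phi(\kappa,s)}{1-\kappa s}=p\,\frac{1-u(\kappa)s}{1-\kappa s}.$$
The right side is injective in $s$ because $u(\kappa)\ne\kappa$. Thus the maximizer $s(\kappa)$ is unique.

The maximizer satisfies $\phi-s\phi_c=1$. For fixed $s$, the left side is a linear combination of $z^{p-1}$ and $z^p$, where $z=1-\kappa s$. Such a combination cannot equal 1 on an interval. So $s(\kappa)$ is nowhere locally constant, and by (F3) it is continuous and strictly monotone on some interval with rational endpoints.

Invert $s(\kappa)$ there, restrict the inverse to a rational interval $[s_-,s_+]$, and put $a=u^{-1/p}$ and $D=\kappa a$. Then $\Gamma=a^p(\phi+uc-1)$ has the stated properties. ∎

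*Proof of Theorem 4.* By (F4), $\Gamma(s,c)=\Omega(\operatorname{dist}(c,\{0,s\})^\ell)$ for some constant integer $\ell\ge1$.

We reduce from the following NP-complete form of Partition [Garey and Johnson, 1979]: given positive integers $w_1,\dots,w_{2k}$ with total $2W$, do some $k$ of them sum to $W$? Put
$$\sigma=\frac{\min\{s_-,\,s_+-s_-\}}{4W},\qquad s_j=s_-+\sigma w_j,\qquad V=ks_-+\sigma W .$$
In a yes-instance, some subset of the $s_j$ sums to $V$. In a no-instance, every subset sum is at distance at least $\sigma$ from $V$.

Let $r=\lfloor V\rfloor+2$ and $b=r-1-V\in(0,1]$. Let $\zeta\in(0,1)$ be a small rational, chosen below. The targets are:

- items $j=1,\dots,2k$, with $R_j=a(s_j)$ and $D_j=D(s_j)$;
- a sink, with $R=b/\zeta$ and $P=-(1-b)/\zeta$;
- a target $t$, with $R_t=1$ and $P_t=0$.

Set $R^d_t=1$ and all other defender payoffs to 0. Let $\Phi=\sum_ja(s_j)^p-V=O(k)$. From $\Gamma(s,s)=0$ we get $a(s)^p\ge s$, so $\Phi\ge V>0$.

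In a yes-instance, cover $t$ with probability 1, the sink with probability $b$, and each chosen item with probability $s_j$. Lower all items to level $M=0$ using (1). This costs exactly $\Phi$ and gives utility 1.

Now consider a no-instance and a strategy of norm at most $\Phi^{1/p}+1=O(k)$ and utility at least $1-\zeta$. Its attack target is $t$, with $c_t\ge1-\zeta$. By the sign constraint on the penalty of $t$, we have $M=U^a_t\le O(k\zeta)$. The sink then needs coverage at least $b-O(k\zeta)$, so the items receive at most $V+O(k\zeta)$ in total.

For each item, $F_j$ is convex and nonincreasing in $M$, with bounded derivative at $M=0$. Summing over the items,
$$\text{cost}\ \ge\ \sum_jF_j(0,c_j)-O(k^2\zeta)=\Phi+\Big(V-\sum_jc_j\Big)+\sum_j\Gamma(s_j,c_j)-O(k^2\zeta).$$

Take $E=e_0(\sigma/k)^\ell$ and $\zeta=e_1E/k^2$, for sufficiently small rational constants $e_0,e_1>0$. Then $V-\sum_jc_j>-\sigma/2$. As this is a no-instance, either $V-\sum_jc_j\ge\sigma/2$, or some $c_j$ is at distance at least $\sigma/(4k)$ from $\{0,s_j\}$. In both cases the cost is at least $\Phi+E$.

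It follows that, for some rational $\eta\le\zeta$ of polynomial length, utility $1-\zeta$ in a no-instance requires norm at least $\Phi^{1/p}+5\eta$. By (F1) and bisection, we can round the payoffs in polynomial time to within $L^p$ distance $\eta$, preserving their signs. Choose a rational $B\in[\Phi^{1/p}+\eta,\Phi^{1/p}+2\eta]$.

As in A.3, rounding changes norms by at most $\eta$. So an $\eta$-solution of the rounded game has utility at least $1-\zeta$ if and only if the Partition instance is a yes-instance. ∎
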